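# Short Proofs for Possible and Necessary Sequential Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential allocation, a policy names the agents one turn at a time, and each named agent takes her favourite remaining item. Aziz, Walsh and Xia characterized the outcomes of balanced, recursively balanced, strict alternation and balanced alternation policies. They also classified the complexity of deciding whether an agent possibly or necessarily receives given items. We give short, self-contained proofs of both results in their model: strict preferences, sincere picking, $n$ agents and $kn$ items. The characterizations follow from topologically sorting one graph. All the hardness results follow from one Vertex Cover gadget with two agents per edge, without assuming the hardness of serial dictatorship.

## 1 Introduction

Drafts and course allocation schemes often fix a class of picking orders and leave the actual order to a lottery or an organizer. A participant then wants to know what she can obtain and what she is guaranteed. Aziz, Walsh and Xia [3] answered these questions for five classes of orders. Their main result has two parts, a characterization of the outcomes and a complexity classification. We reprove both in full.

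There is a set $A$ of $n\ge 2$ agents and a set $I$ of $m=kn$ items. Each agent ranks the items strictly. A *policy* is a sequence of $m$ agents, each of whom takes her favourite available item at her turn. The outcome is an *assignment* $M:I\to A$.

A policy is *balanced* if every agent has $k$ turns. It is *recursively balanced* if it consists of $k$ *rounds*, each an ordering of $A$. Such a policy is a *strict alternation* if all rounds are equal, and a *balanced alternation* if each round reverses the previous one. We call these last three classes *round-based*. For $k=1$ they coincide with the balanced class.

**Example 1.** Let agent $a$ rank $w\succ x\succ y\succ z$ and agent $b$ rank $w\succ y\succ z\succ x$. Then $a$ gets $\{w,x\}$ under $a\rhd b\rhd a\rhd b$ and $\{x,y\}$ under $b\rhd a\rhd a\rhd b$. She gets $x$ under every recursively balanced policy.

Fix a class of policies. A *Possible* problem asks whether some policy in the class meets a goal, and a *Necessary* problem asks whether all do. The goals, with $a$ a distinguished agent, are as follows.

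1. *Assignment:* the outcome is a given $M$.
2. *Item:* $a$ gets a given item.
3. *Subset:* $a$ gets every item of a given set.
4. *Set:* $a$ gets exactly a given set. In the *top-$k$* version, this set consists of her $k$ best items.

**Contributions.** We prove the characterizations of [3] (Theorem 1) and every entry of its classification (Table 1). The statements are theirs, and our contribution is the proof.

The hardness proof in [3] consists of seven reductions. Six start from a theorem of Saban and Sethuraman [9], and one starts from Exact 3-Cover. We use four short reductions built on one gadget, and the first of them reproves the NP-completeness result of [9]. No reduction is repeated for a second policy class. Our only outside tools are topological sorting, bipartite matching and the NP-completeness of Vertex Cover [8].

| Problems | Arbitrary | Balanced | Recursively balanced; strict alternation | Balanced alternation |
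|---|---|---|---|---|
| PossibleItem, PossibleSet, PossibleSubset | P (Thm. 3) | NPC (Thm. 2) | NPC (Thm. 2) | NPC (Thm. 2) |
| Top-$k$ PossibleSet | P (Thm. 3) | P (Thm. 4) | P for $k=2$ (Thm. 8); NPC for each $k\ge3$ (Thm. 9) | NPC for each $k\ge2$ (Thm. 9) |
| NecessaryItem, NecessarySubset | P (Thm. 3) | P for fixed $k$ (Thm. 5); coNPC in general (Thm. 6) | coNPC for each $k\ge2$ (Thm. 7) | coNPC for each $k\ge2$ (Thm. 7) |
| NecessarySet, top-$k$ NecessarySet | P (Thm. 3) | P (Thm. 4) | coNPC for each $k\ge2$ (Thm. 7) | coNPC for each $k\ge2$ (Thm. 7) |
| PossibleAssignment, NecessaryAssignment | P (Cor. 1) | P (Cor. 1) | P (Cor. 1) | P (Cor. 1) |

*Table 1: The classification of [3]. For $k=1$, top-$k$ PossibleSet and all Necessary problems are in P, by the first two columns.*

**Related Work.** Brams and King [5] showed that the outcomes of arbitrary policies are the Pareto optimal assignments. The graph in Section 2 is the usual trading graph [1], which the appendix of [3] uses to test Pareto optimality. Bouveret and Lemaître [4] argue with the same precedence relation for arbitrary policies. Lemma 2 is the matching criterion for avoidable items of Asinowski, Keszegh and Miltzow [2], and it is close to the flow argument of [3]. Our polynomial-time algorithms are essentially those of [3], with shorter correctness proofs. Padding with private items is also suggested there.

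We claim no novelty for the gadget itself. Finding a smallest Pareto optimal matching is NP-hard [1], and Cechlárová et al. [6] prove this for lists of length two by a reduction from Vertex Cover. Pairs of agents with a common first choice encode Boolean variables in [2]. Cechlárová, Fleiner and Schlotter [7] prove hardness of possible and necessary allocation under serial dictatorship with incomplete lists. As we recall, they also use Vertex Cover. What we add is that this one gadget directly yields all the hard entries of Table 1.

## 2 Characterizations of Outcomes

The *precedence graph* $\Gamma_M$ of an assignment $M$ has vertex set $I$. It has an arc $x\to y$ whenever the owner of $y$ prefers $x$ to $y$. We call $M$ *Pareto optimal* if the items cannot be reassigned so that each item of each agent is replaced by one she likes at least as much, with at least one strict improvement. The next lemma holds for any number of items.

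**Lemma 1.**

(a) *Let $o_1,\dots,o_m$ be a listing of $I$. The policy $M(o_1)\rhd\dots\rhd M(o_m)$ picks the items in this order if and only if the listing is a topological order of $\Gamma_M$.*

(b) *$M$ is Pareto optimal if and only if $\Gamma_M$ is acyclic.*

*Proof.* Both sides of (a) say that, for every $t$, the owner of $o_t$ prefers it to all later items. For (b), an improvement is a permutation $\sigma\ne\mathrm{id}$ of $I$ such that each $y$ has $\sigma(y)=y$ or $\sigma(y)\to y$. Such a permutation exists exactly when $\Gamma_M$ has a cycle. ∎

Call $M$ *balanced* if every agent gets $k$ items. In that case let $p_a^i$ be the $i$-th best item that $a$ receives, and call $\{p_a^i:a\in A\}$ the $i$-th *layer*. Two graphs on $A$ record the arcs inside layers. For every arc $p_b^i\to p_a^i$ of $\Gamma_M$:

- $H_M$ has the arc $b\to a$;
- $G_M$ has the arc $b\to a$ if $i$ is odd, and $a\to b$ if $i$ is even.

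The conditions of [3] are the following.

**Condition 1.** $M$ is Pareto optimal.

**Condition 2.** $M$ is balanced.

**Condition 3.** Every agent $a$ prefers $p_a^t$ to $p_b^s$ for all $b$ and all $t<s$. That is, no arc of $\Gamma_M$ leads from a later layer to an earlier one.

**Condition 4.** $G_M$ is acyclic.

**Condition 5.** $H_M$ is acyclic.

**Theorem 1.** *An assignment $M$ is the outcome of*

1. *some policy iff it satisfies Condition 1;*
2. *a balanced policy iff it satisfies Conditions 1 and 2;*
3. *a recursively balanced policy iff it satisfies Conditions 1–3;*
4. *a balanced alternation policy iff it satisfies Conditions 1–4;*
5. *a strict alternation policy iff it satisfies Conditions 1–3 and 5.*

*Proof.* Parts 1 and 2 are immediate from Lemma 1. For the other parts we may therefore assume Conditions 1 and 2. An agent always takes her items from best to worst, so a policy with rounds $\pi_1,\dots,\pi_k$ yields $M$ exactly when each $a$ takes $p_a^i$ in round $i$. By Lemma 1(a), this happens exactly when

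$$\text{Condition 3 holds, and } b \text{ precedes } a \text{ in } \pi_i \text{ whenever } p_b^i\to p_a^i. \tag{$*$}$$

If the rounds are chosen independently, the second requirement can be met, because each layer is acyclic. If they alternate in direction, it says that $\pi_1$ is a topological order of $G_M$. If they are all equal, it says that $\pi_1$ is a topological order of $H_M$. ∎

**Corollary 1.** *PossibleAssignment and NecessaryAssignment are in P for all five classes.*

*Proof.* The conditions of Theorem 1 can be tested in polynomial time, which settles PossibleAssignment.

No assignment is necessary for arbitrary policies, since any agent may get all the turns. For balanced policies, $M$ is necessary iff it gives everyone her top $k$ items. Indeed, any agent may have the first $k$ turns, and if these top sets are disjoint then everyone picks within her own.

In a round-based class, any two agents can appear in either order in any given round. By $(*)$, $M$ is therefore necessary iff Conditions 2 and 3 hold and no layer contains an arc. ∎

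## 3 General Complexity Results

A policy is a certificate, so all Possible problems are in NP and all Necessary problems are in coNP. Item is a special case of Subset, and top-$k$ Set is a special case of Set. We use these facts without further mention.

**Lemma 2.** *Let $B\subseteq A$, $\emptyset\neq Y\subseteq J\subseteq I$ and $q\ge1$. The following statements are equivalent and can be decided in polynomial time.*

(i) *The agents of $B$, picking from $J$ with $q$ turns each, can be scheduled so that they avoid $Y$, that is, take no item of $Y$.*

(ii) *They can be given disjoint $q$-element subsets of $J$ so that each prefers all her items to all items of $Y$.*

*Proof.* Statement (ii) is a bipartite matching problem with $q$ copies of each agent. The picks in (i) satisfy (ii).

Conversely, choose subsets as in (ii) that minimize the sum of the ranks of the items in their owners' lists. Then no agent prefers an unassigned item of $J$ to one of her own, and the precedence graph on the assigned items is acyclic. By Lemma 1(a), a topological order of that graph gives the schedule. ∎

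**Lemma 3.** *For a round-based class, hardness of an Item, Set or top-$k$ Set problem for $k$ implies its hardness for $k+1$.*

*Proof.* Give every agent a new item, which she ranks first and the others rank below all old items. For the Set problems, add $a$'s new item to the target. In round 1 everyone takes her own new item. The remaining rounds range over exactly the policies of the same class for the old instance. ∎

**The gadget.** An instance of Vertex Cover is a graph $(V,E)$ with an integer $\tau$. We call a vertex cover *small* if it has at most $\tau$ vertices. We may assume that no vertex is isolated and that $1\le\tau<\min(|V|,|E|)$. Put $h=|V|-\tau$.

Each of our instances contains the items $V\cup E$ and a *pool* $D$ of further items. For each edge $e$ and each endpoint $v$ of $e$, it contains an *edge agent*

$$(e,v):\quad e\succ v\succ D\succ\cdots$$

A set in a preference list stands for its elements in a fixed order, common to all agents. Unlisted items come afterwards in any order, unless we say otherwise.

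**Lemma 4.** *Suppose that only edge agents take items from $E\cup V\cup D$.*

(a) *Let $|D|\ge|E|$, and let each edge agent pick once. Then all their picks lie in $E\cup V\cup D$. The vertices taken form a vertex cover $W$, and exactly $|E|-|W|$ pool items are taken. Every vertex cover contains the set $W$ produced by some order.*

(b) *Let $|D|=|E|-\tau$. Some sequence of distinct edge agents exhausts $D$ if and only if there is a small cover.*

*Proof.* (a) Of the two agents of an edge $e$, the first takes $e$. The second, say $(e,v)$, takes $v$ if it is available and a pool item otherwise. The pool suffices because there are only $|E|$ second agents. In both cases $v\in W$, so $W$ is a cover. The second agents take $|W|$ vertices, and hence $|E|-|W|$ pool items. To obtain $W\subseteq C$ for a given cover $C$, let the second agent of each edge be one whose vertex lies in $C$.

(b) Append $\tau$ items to the pool. This changes no pick until the original pool is exhausted. Any sequence of distinct edge agents extends to an order of all of them. By (a), such an order exhausts the original pool iff $|E|-|W|\ge|E|-\tau$, that is, iff $W$ is small. Again by (a), some order makes $W$ small iff there is a small cover. ∎

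An *exhausting sequence* is a sequence as in (b), stopped as soon as $D$ is empty. All its picks lie in $E\cup V\cup D$.

**Theorem 2.** *PossibleItem, PossibleSet and PossibleSubset are NP-complete for the balanced and round-based classes, already for $k=1$.*

*Proof.* For $k=1$ and a single target item, the three problems coincide.

**Items:** $E\cup V\cup D\cup\{o\}$, with $|D|=|E|-\tau$.

**Agents:** the edge agents, an agent $a$ with list $D\succ o$, and $h$ agents who rank $o$ first.

There are $2|E|+h+1$ items and equally many agents. If there is a small cover, then $a$ takes $o$ by moving right after an exhausting sequence. Conversely, if $a$ takes $o$, then only edge agents have moved before her, and they have exhausted $D$. By Lemma 4(b), there is a small cover. ∎

## 4 Arbitrary Policies

**Theorem 3.** *All Item, Subset and Set problems are in P for arbitrary policies.*

*Proof.* Agent $a$ may be given all turns, no turns, or exactly the first $k$ turns. Hence PossibleItem, PossibleSubset and top-$k$ PossibleSet always have answer yes. The Necessary problems have answer no, except for NecessarySubset with an empty target.

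For PossibleSet with target $S$, call a pick *legal* if $a$ takes an item of $S$ or another agent takes an item outside $S$. Make legal picks for as long as some agent's favourite remaining item allows one. If all items get taken, the answer is yes. Otherwise a nonempty set $R$ remains, in which no agent's favourite is a legal pick for her. Under any policy, the first item of $R$ to be taken is its taker's favourite in $R$. That pick is illegal, so the answer is no. ∎

## 5 Balanced Policies

Let $T$ be the set of $a$'s top $k$ items. She gets $T$ if she has the first $k$ turns, so only items of $T$ can be necessary for her. We call the agents of $A\setminus\{a\}$ *the others*.

**Theorem 4.** *Top-$k$ PossibleSet and NecessarySet are in P for balanced policies.*

*Proof.* The first problem always has answer yes. For the second, we may assume that the target is $T$. We claim that $a$ can fail to get $T$ iff the others, picking from $I$ with $k$ turns each, can avoid some $y\notin T$. Lemma 2 tests this for each $y$.

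If they can avoid $y$, let $a$ move last. She then gets $y$.

Conversely, take a balanced policy in which one of the others takes an item of $T$, and consider the first turn at which this happens. Before that turn, $a$ takes only items of $T$. Now delete her turns. Up to and including the turn considered, this only makes extra items of $T$ available. So either the others repeat their picks, or one of them deviates to an item of $T$. In both cases they take an item of $T$. As they have just $|I\setminus T|$ turns, they avoid some $y\notin T$. ∎

**Theorem 5.** *For fixed $k$, NecessaryItem and NecessarySubset are in P for balanced policies.*

*Proof.* A subset is necessary iff each of its items is. So let $o$ be $a$'s $r$-th item, with $r\le k$, and let $X$ be the set of her top $r-1$ items. We claim that $a$ can miss $o$ iff the others, picking from $I\setminus X$ with $k$ turns each, can avoid some set $Y\subseteq I\setminus(X\cup\{o\})$ of size $k-r+1$. Lemma 2 tests each of the at most $m^k$ sets $Y$.

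Given such a $Y$, let $a$ take $X$ first and use her remaining turns last. The others take all of $I\setminus(X\cup Y)$, including $o$.

Conversely, take a balanced policy in which one of the others takes $o$. Until then, $a$ takes only items of $X$. Build a new policy in which $a$ first takes $X$. Then replay the old policy up to and including the pick of $o$, omitting the turns at which an item of $X$ was taken. Each replayed turn belongs to one of the others. It yields the same item as before, since the available set is the old one minus $X$. Finish with the others' unused turns, followed by $a$'s last $k-r+1$ turns. These last picks form the required $Y$. ∎

**Theorem 6.** *When $k$ is part of the input, NecessaryItem and NecessarySubset are coNP-complete for balanced policies.*

*Proof.* Put $k=h$.

**Items:** $E\cup V\cup D$, with $|D|=|E|-\tau$, and $k-1$ private items for each edge agent. Let $o$ be the last item of $D$.

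**Agents:** the edge agents, each with her private items moved to the top of her list, and an agent $a$ who ranks $o$ first.

There are $2|E|+1$ agents and $2|E|(k-1)+2|E|+h=k(2|E|+1)$ items. Agent $a$ misses $o$ iff the edge agents exhaust $D$ before her first turn. While $D$ is nonempty and $a$ has not moved, each edge agent spends her first $k-1$ turns on her private items. This leaves her a single pick in the gadget. By Lemma 4(b), $a$ can miss $o$ iff there is a small cover. ∎

## 6 Recursively Balanced and Alternation Policies

By Lemma 3, it suffices to prove each hardness result for the smallest stated $k$.

**Theorem 7.** *For each $k\ge2$ and each round-based class, NecessaryItem, NecessarySubset, NecessarySet and top-$k$ NecessarySet are coNP-complete.*

*Proof.* Let $k=2$.

**Agents:** the edge agents and two agents $a,b$, so that $n=2|E|+2$.

**Items:** $E\cup V\cup D\cup\{c,d,o\}$, with $|D|=|E|-\tau$, and filler items that bring the total to $2n$. This is possible because $|V|\le2|E|$.

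**Preferences:**

- $a$: $\ c\succ o$;
- $b$: $\ D\succ d\succ o$;
- each edge agent's list ends with $c\succ d\succ o$.

More than three items are available throughout round 1, so no edge agent takes $c$, $d$ or $o$ in that round. Thus $b$ takes an item of $D\cup\{d\}$, and $a$ takes $c$. In particular, $a$ gets her top two items iff she gets $o$. We show that she can miss $o$ iff there is a small cover.

Suppose there is a small cover. Order the agents other than $a$ by starting with an exhausting sequence followed by $b$, who then takes $d$. Insert $a$ last for strict alternation, or first for balanced alternation. Both policies are recursively balanced, and in both $b$ precedes $a$ in round 2. So $o$ is gone before $a$'s second turn.

Suppose there is no small cover. By Lemma 4(b), $b$ takes a pool item in round 1, so $d$ and $o$ survive that round. Assume that someone takes $o$ before $a$'s second turn. At least two items are available at that moment, so the taker is not an edge agent and must be $b$. Hence an edge agent took $d$ earlier in round 2, while both $a$ and $b$ were waiting. But then at least three items were available, and $d$ is among her bottom two. This contradiction shows that $a$ gets $o$. ∎

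**Theorem 8.** *For $k=2$, top-$k$ PossibleSet is in P for recursively balanced and for strict alternation policies.*

*Proof.* Let $c_1\succ c_2$ be $a$'s top items. Apply Lemma 2 with $B=A\setminus\{a\}$, $q=1$, $J=I\setminus\{c_1\}$ and $Y=\{c_2\}$. If $a$ gets $c_1$ and $c_2$, then the others' first-round picks satisfy (ii). If (i) holds, let both rounds consist of $a$ followed by that schedule. She then gets $c_1$ and $c_2$. ∎

**Theorem 9.** *Top-$k$ PossibleSet is NP-complete for balanced alternation policies for each $k\ge2$. It is NP-complete for recursively balanced and for strict alternation policies for each $k\ge3$.*

*Proof.* Take $k=2$ for balanced alternation and $k=3$ for the other two classes.

**Agents:** the edge agents, an agent $a$, and $h$ *collectors*, so that $n=2|E|+h+1$.

**Items:** $E\cup V\cup D\cup F\cup\{c_1,\dots,c_k\}$, where $|F|=h$ and $D$ brings the total to $kn$. Thus

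$$|D|=(2k-1)|E|+(k-2)h-\tau\ \ge\ 2(k-1)|E|.$$

**Preferences:**

- $a$: $\ c_1\succ\dots\succ c_k$;
- each collector: $\ c_1\succ F\succ V\succ c_k$.

Suppose $a$ gets $\{c_1,\dots,c_k\}$. She takes $c_1$ in round 1, so she precedes all collectors in that round. In round 1 the collectors therefore take $F$, and by Lemma 4(a) the vertices taken form a cover $W$.

Every collector's second turn precedes $a$'s $k$-th turn. For $k=3$ it lies in an earlier round, and for $k=2$ round 2 reverses round 1. At that turn $c_1$ and $F$ are gone, and the collector passes over $c_k$. So she takes a vertex outside $W$. Hence $|V|-|W|\ge h$, and $W$ is small.

Conversely, suppose there is a small cover. By Lemma 4(a), some order $\sigma$ of the edge agents leaves at least $h$ vertices untaken. Let $\gamma$ be any order of the collectors.

- For $k=2$, use $\sigma\rhd a\rhd\gamma$ followed by its reverse.
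- For $k=3$, use $a\rhd\gamma\rhd\sigma$ in every round.

In round 1, $a$ takes $c_1$ and the collectors take $F$. In round 2 the collectors move before the edge agents, so they all take vertices, and $a$ takes $c_2$. This settles $k=2$. For $k=3$, the edge agents have $4|E|\le|D|$ turns in the first two rounds, so they never go past the pool. Thus $a$ opens round 3 by taking $c_3$. ∎

**Remark 1.** Each alternation class contains $n!$ policies. As noted in [3], all the problems for these two classes are therefore in P for fixed $n$.

## 7 Conclusions

We have reproved the characterizations and the complexity classification of [3] from two observations. First, the picking orders that produce an assignment are the topological orders of its precedence graph. Second, one pass of the edge agents removes a vertex cover, and the smaller the cover, the more pool items it removes. Theorems 2, 6 and 7 detect a small cover by an empty pool, and Theorem 9 detects it by the vertices left over.
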